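# On the Limits of Analytical Solutions for Dubins Paths to a Curve

Claude

*Autonomous unpublished manuscript*

**Abstract.** The shortest path of a Dubins vehicle arriving tangentially at a line or a circle is known in closed form. This paper shows that no other smooth algebraic target curve has a closed-form solution on any open set of initial positions from which the shortest paths contain a straight segment. For a closed target, this covers all positions more than six turning radii away. On such a set, the minimum time cannot be expressed by elementary functions and roots of polynomials of degree at most five. The bound is sharp: for an arc parallel to a lemniscate of Bernoulli, degree six suffices on one such set. The degree needed is 40 for every noncircular ellipse, 24 for a parabola, and $4d(4d-3)$ for a general curve of degree $d\ge2$. For an arbitrary $C^2$ target, a formula in radicals for the final point on such a set forces the target to contain a straight or circular arc.

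## 1 Introduction

A fixed-wing aircraft in level flight is usually modeled as a Dubins vehicle, which moves forward at constant speed and has a minimum turning radius. The model owes much of its popularity to its explicit solutions. Dubins [1] proved that a shortest path between two configurations consists of at most three circular arcs or straight segments, whose lengths are given by elementary formulas. Proofs by optimal control appeared later [2, 3].

Explicit solutions are also known when the vehicle has to join a curve. Tangential arrival at a line was treated by Hota and Ghose [4], and arrival with other headings by Kim and Lee [5]. Balluchi and Souères [6] and Manyam et al. [7] considered a circle whose radius equals the turning radius. Chen [8] allowed any radius, reduced the problem to 12 path types, and solved each type analytically, using no equation of degree above four. Jha, Chen and Shima [9] obtained an analytical solution for paths via a circular boundary.

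Patrol routes, holding patterns and borders need not be circular, so it is natural to ask how far the solution in [8] extends to other targets. One might expect it to extend at least to ellipses, since the Euclidean distance to a conic is found from a quartic. Galois theory has been used to rule out formulas for other geometric optimization problems [10, 11], and the algebraic degree of the Euclidean distance problem is well understood [12]. To our knowledge, no such result is available for Dubins paths to a curve. Moreover, one unsolvable instance would not settle the question, because special targets might still be solvable.

This paper settles the question for all algebraic targets, on open sets of initial positions where the shortest paths contain a straight segment. Every such target other than a line or a circle requires an equation of degree at least six (Theorem 1), and six is attained (Section 5.2). The exact degree is computed for conics and for curves in general position (Theorem 2). A version for the final point holds for all $C^2$ targets (Corollary 1).

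The proof uses two classical tools: the uniform position principle of Harris, as stated in [13], and the Liouville–Ritt argument that exponentials and logarithms do not help to solve algebraic equations (see [14]). The new step is the analysis of two differential identities that the maximum principle imposes on the family of straight segments.

## 2 Problem formulation

### 2.1 Optimal control problem

We identify the plane with $\mathbb C$ and scale the speed and the minimum turning radius to one. The position $z=x+iy$ and the heading $\theta$ satisfy
$$\dot z=e^{i\theta},\qquad \dot\theta=u,\qquad u\in[-1,1].$$
A *target* $\Gamma$ is a connected embedded $C^2$ curve without endpoints, that is, a closed curve or an open arc. It is *algebraic* if it is real-analytic and lies on an algebraic curve. It is *circular* if it lies on a circle or a line.

**Problem 1 (OCP).** Given $(z_0,\theta_0)$, find the minimum time $T$ needed to reach a point of $\Gamma$ with heading tangent to $\Gamma$.

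The direction of arrival may be free, as in [8], or prescribed, as in [7]. Except in Section 5.3, everything below applies to both versions. We fix $\theta_0$ and regard $T$ as a function of $z_0=x_0+iy_0$.

As usual, S denotes a straight segment and C an arc of unit radius, turning left (L) or right (R). By [1], a shortest path is of type CSC or CCC, or a substring of these. A nonempty open set $U$ is *admissible* if, for every $z_0\in U$, shortest paths exist and all of them contain a straight segment. The endpoints of a CCC path are at most 6 apart. Hence, for a closed target, every nonempty open set of points at distance greater than 6 from $\Gamma$ is admissible.

**Definition 1.** A function on $U$ is *$k$-explicit* if it is a rational expression in $x_0,y_0,h_1,\dots,h_n$, where each $h_j$ is a complex-valued analytic function on $U$ of one of two kinds:

1. the exponential or a logarithm of a rational expression in $x_0,y_0,h_1,\dots,h_{j-1}$;
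2. a root of a monic polynomial of degree at most $k$ whose coefficients are such expressions.

Arbitrary complex constants are allowed.

The first kind already includes radicals of every order, trigonometric functions and their inverses. A minimum of finitely many $k$-explicit functions is $k$-explicit on a smaller open set. So are the partial derivatives of a $k$-explicit function. In particular, the solutions in [8] are 4-explicit on suitable open sets.

### 2.2 Necessary conditions

The Hamiltonian is
$$H=p_x\cos\theta+p_y\sin\theta+p_\theta u-p_0,\qquad p_0\ge0.$$
By Pontryagin's maximum principle, $H\equiv0$, the costates $p_x,p_y$ are constant, $\dot p_\theta=p_x\sin\theta-p_y\cos\theta$, and $p_\theta u=|p_\theta|$. Let $\theta_f$ be the final heading, and let $\kappa$ be the signed curvature of $\Gamma$ at the final point, with $\Gamma$ oriented by $\theta_f$. The transversality condition at the final time $t_f$ is
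$$p_x\cos\theta_f+p_y\sin\theta_f+\kappa\,p_\theta(t_f)=0.\tag{1}$$

## 3 Characterization of the shortest path

Let $\varphi$ be the heading of the straight segment, and put $\zeta=e^{i\varphi}$. From now on, $z$ and $\theta$ denote the final point and the final heading.

**Lemma 1.** *A shortest path that contains a straight segment is of type CSC or SC. If its final arc turns left through the angle $\alpha$, then*
$$\cos\alpha+\kappa(1-\cos\alpha)=0.\tag{2}$$

*Proof.* On the segment $p_\theta\equiv0$, so $p_x+ip_y$ is a real multiple of $\zeta$. Since $H=0$, it equals $p_0\zeta$. The multipliers do not all vanish, so we may take $p_0=1$. If the path ended with the segment, Eq. (1) would read $1=0$. On a final left arc, $H=0$ gives $p_\theta(t_f)=1-\cos\alpha$, and Eq. (1) becomes Eq. (2). $\square$

For $\kappa\ne0$, Eq. (2) says that the segment is collinear with the center of curvature. This extends the collinearity property in [6, 8].

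A final right turn becomes a left turn after a reflection, so we treat left turns only. Put $E=e^{i\theta}$ and $\eta=e^{i\alpha}$, so that $\zeta=E/\eta$. Let $\varepsilon=1$ if the first arc turns left and $\varepsilon=-1$ otherwise. The centers of the two arcs are
$$a=z_0+i\varepsilon e^{i\theta_0},\qquad c=z+iE.$$
Define real numbers $s$ and $f$ by
$$c=\big(s+i(f+1)\big)\zeta.\tag{3}$$
The segment runs from $a-i\varepsilon\zeta$ to $c-i\zeta$. Hence
$$\operatorname{Im}(a/\zeta)=f+\varepsilon.\tag{4}$$
The length $\ell$ of the segment and the length $J$ of the path are
$$\ell=s-\operatorname{Re}(a/\zeta),\qquad J\equiv\varepsilon(\varphi-\theta_0)+\ell+\alpha\pmod{2\pi}.\tag{5}$$
By Eq. (4), given values of $(z,E,\eta,\varepsilon)$ can occur only for initial positions on one line.

**Lemma 2.** *If $T$ is differentiable at $z_0$ and a shortest path from $z_0$ is of type CSC with three pieces of positive length, then $\zeta=-(\partial T/\partial x_0+i\,\partial T/\partial y_0)$.*

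*Proof.* Keep the final configuration fixed and move $z_0$. The CSC path varies smoothly, subject to $c-a=(\ell+i(1-\varepsilon))\zeta$. Differentiating gives
$$-\operatorname{Re}(da/\zeta)=d\ell-(1-\varepsilon)\,d\varphi=dJ.$$
Since $T\le J$ with equality at $z_0$, the two gradients agree there. $\square$

In the rest of this section, $\Gamma$ is algebraic and not circular. It lies on an irreducible complex curve $V$, on which $z=x+iy$ and $\bar z=x-iy$ are rational functions. With $r=1/\kappa$, the tangency condition and Eq. (2) become
$$E^2=\frac{dz}{d\bar z},\qquad r=i\frac{dz}{dE},\qquad \frac{\eta+\eta^{-1}}2=\frac1{1-r}.\tag{6}$$
These equations define a curve of triples (point of $V$, $E$, $\eta$). We call the compact Riemann surface $X$ of one of its irreducible components a *sheet*. There are at most four sheets, and every path in Lemma 1 with a final left turn corresponds to a point of a sheet. That point is *real*, meaning that $x,y\in\mathbb R$ and $|E|=|\eta|=1$. A sheet is called *real* if it has infinitely many real points.

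On a sheet, $E$, $r$ and $\eta$ are nonconstant, because $\Gamma$ is not circular. Eq. (3) and its formal conjugate $\bar z-i/E=(s-i(f+1))/\zeta$ define $s$ and $f$ as meromorphic functions. The differentials
$$d\theta=\frac{dE}{iE},\qquad d\alpha=\frac{d\eta}{i\eta},\qquad d\varphi=d\theta-d\alpha$$
have only simple poles. Eq. (6) gives $dz=rE\,d\theta$, and therefore
$$dc=(r-1)E\,d\theta=-(1+i\tan\alpha)\,\zeta\,d\theta.$$
Comparing this identity and its conjugate with the derivative of Eq. (3), we obtain
$$ds+d\alpha=f\,d\varphi,\tag{7}$$
$$df+s\,d\varphi=-\tan\alpha\,d\theta.\tag{8}$$
We will use repeatedly that a meromorphic function on a compact Riemann surface is constant if its differential has at most simple poles. A prime denotes $d/d\varphi$.

**Lemma 3.** *On every sheet, $\zeta$ is nonconstant, and $s$ and $\mu=\eta^2$ belong to the field $\mathbb C(\zeta,f)$.*

*Proof.* If $\zeta$ were constant, Eq. (7) would give $ds=-d\alpha$. Then $s$, and hence $\eta$, would be constant.

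Let $\sigma$ be an automorphism of the Galois closure of $\mathbb C(X)$ over $\mathbb C(\zeta,f)$. It preserves $f\,d\varphi$, so $d(\sigma s-s)$ has at most simple poles by Eq. (7). Thus $\sigma s-s$ is a constant, which is zero because $\sigma$ has finite order. Hence $s\in\mathbb C(\zeta,f)$. This field is closed under differentiation, so it also contains $\alpha'=f-s'$, then $\tan\alpha=-(s+f')/(1+\alpha')$, and finally $\mu=(1+i\tan\alpha)/(1-i\tan\alpha)$. $\square$

Let $Y$ be the compact Riemann surface with function field $\mathbb C(\zeta,f)$. By Lemma 3, Eqs. (7) and (8) hold on $Y$.

**Lemma 4.** *The following two statements hold on $Y$.*

1. *Every zero or pole of $\mu$ is a zero or pole of $\zeta$.*
2. *The function $\alpha'$ is not constant.*

*Proof.* We first show that $\omega=df+s\,d\varphi$ cannot have a simple pole at a point $P$ where $\zeta\neq0,\infty$. If $f$ is regular at $P$, then $d\alpha$ has no residue there by Eq. (7), so $d\alpha$, $s$ and $\omega$ are regular. If $f$ has a pole of order $n\ge1$, then $s$ has pole order at most $n-1$ by Eq. (7), so $\omega$ has a pole of order $n+1\ge2$.

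(1) If $\mu$ had a zero or pole at such a point, then $\tan\alpha=\pm i$ there and $d\theta$ would have a simple pole. By Eq. (8), so would $\omega$.

(2) Suppose that $\alpha'=\nu$ is constant. Then $\nu\neq0,-1$, since $\eta$ and $E$ are nonconstant. Choose $P$ with $\mu(P)=-1$. The differential $d\varphi=d\alpha/\nu$ is regular at $P$, so $\zeta(P)\ne0,\infty$. But $\omega=(1+1/\nu)\,d\log\cos\alpha$ has a simple pole at $P$. $\square$

On a real sheet, complex conjugation induces an antiholomorphic involution $\iota$ of $Y$. Its fixed set contains an arc, along which $|\zeta|=|\mu|=1$ and $s,f$ are real. The next lemma excludes two symmetries that could lower the degree of the problem.

**Lemma 5.** *For a real sheet, $Y$ has no holomorphic involution $\sigma\ne\mathrm{id}$ such that $f+f\circ\sigma$ is a real constant $2b$ and one of the following holds:*

*(a) $\deg\zeta=2$ and $\zeta\circ\sigma=\zeta$;*

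*(b) $b=\pm1$ and $\zeta\circ\sigma=-\zeta$.*

The proof is a longer computation and is given in the Appendix.

Let $D$ be the least effective divisor on $Y$ that bounds the poles of $\zeta$, $1/\zeta$ and $f$. We call $N=\deg D$ the *degree* of the sheet.

**Lemma 6.** *For a real sheet, the following two statements hold.*

1. *$N\ge6$.*
2. *For $\varepsilon=\pm1$, the map $[\zeta:1/\zeta:f+\varepsilon]$ sends $Y$ birationally onto a projective plane curve of degree $N$.*

*Proof.* (1) Clearly $N\ge2\deg\zeta$. If $\deg\zeta=1$, then $\mu$ is a constant times a power of $\zeta$ by Lemma 4(1), which contradicts Lemma 4(2). So if $N\le5$, then $\deg\zeta=2$. Let $\sigma$ exchange the two points in each fiber of $\zeta$. It is the only nontrivial automorphism preserving $\zeta$, so it commutes with $\iota$. The sum $f+f\circ\sigma$ is a rational function of $\zeta$.

Subtracting the zero and pole divisors of $\zeta$ from $D$ leaves an $\iota$-invariant effective divisor of degree at most one. Suppose it is a point $P$. Then $|\zeta(P)|=1$ and $f$ has a simple pole at $P$. By Eq. (7) and Lemma 4(1), $f\,d\varphi$ has no residue at $P$, so $\zeta$ is ramified there. A rational function of $\zeta$ has even order at $P$, so $f+f\circ\sigma$ is regular at $P$.

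In either case, $f+f\circ\sigma$ is a linear combination of $\zeta$, $1$ and $1/\zeta$. Being real on an arc of $|\zeta|=1$, it equals $2b+2\operatorname{Im}(z_*/\zeta)$ there, for some $b\in\mathbb R$ and $z_*\in\mathbb C$. Moving the origin of the plane to $z_*$ leaves $Y$ unchanged and makes this sum equal to $2b$. This contradicts Lemma 5(a).

(2) The function field of the image is $\mathbb C(\zeta^2,\zeta(f+\varepsilon))$, and adjoining $\zeta$ gives $\mathbb C(Y)$. If this extension were proper, an involution of $Y$ would change the signs of $\zeta$ and $f+\varepsilon$, contrary to Lemma 5(b). The map is therefore birational. Its linear system is contained in $|D|$ and has no base point, by the definition of $D$. Hence the image has degree $N$. $\square$

## 4 Degree of the analytical solution

Let $G_\varepsilon=0$ be the homogeneous equation of the curve in Lemma 6(2). By Eq. (4), the direction of the straight segment satisfies
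$$G_\varepsilon\Big(\zeta^2,\ 1,\ \frac{a-\bar a\zeta^2}{2i}\Big)=0.\tag{9}$$
For a general initial position, this equation has degree $N$ in $\zeta^2$. Its roots give all candidate paths on the sheet, through Lemma 3 and Eqs. (3)–(5). We now show that equations of lower degree cannot replace it.

### 4.1 The lower bound

We use the uniform position principle in the following form [13, Section 1 and Proposition 2.4]: *the projection of an irreducible complex plane curve of degree $N\ge2$, possibly singular, from a general point of the projective plane has monodromy group $\mathfrak S_N$.* This group is also the Galois group of the corresponding extension of function fields.

**Theorem 1.** *Let $\Gamma$ be algebraic and not circular. If $T$ is $k$-explicit on an admissible set, then $k\ge N$ for some real sheet of $\Gamma$ or of its mirror image. In particular, $k\ge6$.*

*Proof.* Choose a shortest path from each point of the admissible set. Discard the positions whose path corresponds to a point of a nonreal sheet, or to a point where the segment has the initial heading. There are finitely many such points, so the discarded positions lie on finitely many lines. The remaining paths are CSC with three pieces of positive length.

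These paths fall into finitely many classes according to their type and sheet. The initial positions of one class are therefore dense in some disc $U$. After a reflection if necessary, their final arcs turn left.

Define $\zeta$ on all of $U$ by the formula in Lemma 2. After shrinking $U$, this function is $k$-explicit. It has modulus one and satisfies Eq. (9) on a dense subset, and hence throughout $U$.

Restrict the initial position to a segment in $U$, so that $a=a_0+tv$ with $t$ real and $|v|=1$. In the coordinates $[\zeta:1/\zeta:f+\varepsilon]$, Eq. (4) describes a pencil of lines with parameter $t$ and center $[v:1/v:\operatorname{Im}(a_0/v)]$. The possible centers are Zariski dense in the projective plane. By the uniform position principle, we can choose the segment so that the polynomial (9) in $\zeta^2$ has degree $N$ and Galois group $\mathfrak S_N$ over $\mathbb C(t)$.

Suppose that $k<N$. Restricting the functions in Definition 1 gives fields of meromorphic germs
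$$\mathbb C(t)=K_0\subset\dots\subset K_n\ni\zeta^2,\qquad K_j=K_{j-1}(h_j),$$
each closed under $d/dt$. If a logarithm $h_j$ is algebraic over $K_{j-1}$, its conjugates differ from it by constants, and taking the trace gives $h_j\in K_{j-1}$. If an exponential $h_j$ is algebraic over $K_{j-1}$, its conjugates are constant multiples of it, and the extension is cyclic. Thus each step is purely transcendental, or has a Galois closure whose group is cyclic or of order at most $k!$.

We claim that the Galois group of (9) over every $K_j$ contains the alternating group $\mathfrak A_N$. A transcendental step does not change the group. Passing to the Galois closure of an algebraic step replaces the group by a normal subgroup, with a quotient that is cyclic or of order at most $k!<N!/2$. This subgroup is nontrivial, so it contains $\mathfrak A_N$, as $N\ge6$. The group over $K_j$ contains this subgroup, which proves the claim.

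Hence (9) is irreducible over $K_n$, although it has a root in $K_n$. This contradiction gives $k\ge N$. $\square$

For formulas giving the final point, the target need not be assumed algebraic.

**Corollary 1.** *Let $\Gamma$ be any $C^2$ target. Suppose that, on an admissible set $U$, the coordinates of the final point of a shortest path are analytic functions expressible by radicals in $x_0,y_0$. Then $\Gamma$ contains a straight or circular arc, on which these paths end for all $z_0$ in a nonempty open subset of $U$. If $\Gamma$ is real-analytic, it is circular.*

*Proof.* By Eqs. (2) and (4), a fixed final point occurs only for initial positions on finitely many lines. So the final point is not constant. It maps some short segment of $U$ diffeomorphically onto an open arc $\Gamma_0\subset\Gamma$, which is an algebraic target. The preimage of $\Gamma_0$ is open and admissible for $\Gamma_0$, with the same minimum time.

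The unit tangents of $\Gamma_0$ are obtained from the final point by a square root. The time $T$ is the least of the lengths of the CSC paths to these one or two configurations, and those lengths are elementary expressions. So $T$ is 1-explicit on a smaller open set, and $\Gamma_0$ is circular by Theorem 1. The last statement follows by analytic continuation. $\square$

### 4.2 The exact degree

**Theorem 2.** *Let $\Gamma$ be an algebraic target on an irreducible curve $V$ of degree $d$. Assume that the affine part of $V$ is nonsingular, that $V$ misses the circular points at infinity, and that $dz$ has exactly $m\ge1$ zeros on the affine part, all simple. Then $\Gamma$ and its mirror image each have a single sheet, of degree*
$$N=16m+4d.$$
*Consequently, $T$ is not $k$-explicit on any admissible set when $k<16m+4d$.*

*Proof.* The hypotheses are preserved by reflection, so it suffices to treat $\Gamma$. By conjugation, $d\bar z$ also has $m$ simple zeros on the affine part, and none of them is a zero of $dz$. At each place at infinity, $z$ and $\bar z$ have poles of equal order, and $E^2$ equals the finite nonzero limit of $z/\bar z$. Thus $E^2$ has $m$ simple zeros and $m$ simple poles. Adjoining $E$ gives a connected double cover $V_1$ of the normalization of $V$, on which $\deg E=m$.

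At a zero of $E$, the function $E$ is a local coordinate and $dz$ vanishes to order 3. So $r=i\,dz/dE$ has a triple zero. By conjugation, the same holds at the poles of $E$. There are no other zeros, and $r=\infty$ at infinity. Hence $\deg r=6m$.

The quadratic equation for $\eta$ has discriminant $4r(2-r)/(1-r)^2$, which is not a square because of the triple zeros. So there is one sheet $X$, a double cover of $V_1$. On $X$ we have $\deg E=2m$ and $\deg(\eta+1/\eta)=12m$, so $\deg\eta=6m$. The zeros and poles of $\eta$ lie over $r=1$, and those of $E$ lie over $r=0$. Therefore $\deg\zeta=8m$.

Eq. (3) gives
$$f=\frac{z/\zeta-\bar z\zeta}{2i}+\cos\alpha-1.$$
Over the affine part, the poles of $f$ are bounded by those of $\zeta$ and $1/\zeta$. Over infinity, $\eta=\pm i$, the function $\zeta$ is finite and nonzero, and $f\sim\pm z/E$. These poles have total order $4d$, since $X$ covers $V$ four times. The pullback of $D$ to $X$ therefore has degree $16m+4d$.

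It remains to show that $X=Y$. By Lemma 3 and Eq. (3), $\mathbb C(X)=\mathbb C(Y)(\eta)$ with $\eta^2\in\mathbb C(Y)$. If this extension were proper, an involution of $X$ would change the signs of both $E$ and $\eta$. This is impossible, because $\eta=1$ at every zero of $E$. The last statement now follows from Theorem 1. $\square$

## 5 Specific examples

Cases B and C use an elementary estimate. A CSC path with arc angles $\beta,\alpha\in[0,2\pi)$, whose endpoints are a distance $\Delta$ apart, has length
$$\Delta+(\beta-\sin\beta)+(\alpha-\sin\alpha)+O(1/\Delta).\tag{10}$$
Indeed, its displacement along the segment is $\ell+\sin\beta+\sin\alpha$, and its displacement across the segment is bounded. Note that $\alpha-\sin\alpha$ is increasing.

### 5.1 Case A: conics and general curves

Up to a rigid motion, a noncircular ellipse or a hyperbola has a parametrization $z=\lambda_1\tau+\lambda_2/\tau$ with $\lambda_1\lambda_2\ne0$, so $m=2$. A parabola has $m=1$. For a general curve of degree $d$, the number $m$ is its class $d(d-1)$. Theorem 2 gives the following values, which do not depend on the turning radius. The last column lists the classical degrees of the Euclidean distance problem [12].

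| Target | Degree $N$ | Euclidean distance degree |
|---|---|---|
| Parabola | 24 | 3 |
| Noncircular ellipse, hyperbola | 40 | 4 |
| General curve of degree $d\ge2$ | $4d(4d-3)$ | $d^2$ |

For a circle centered at the origin, $f=0$ and Eq. (4) is quadratic in $\zeta$. An arbitrarily small eccentricity thus replaces a quadratic by an equation with Galois group $\mathfrak S_{40}$.

### 5.2 Case B: degree six is attained

Let $\Gamma$ be a short open arc around $\vartheta=\pi/6$ of the curve
$$z(\vartheta)=3q\,e^{i\vartheta}-e^{3i\vartheta},\qquad q=\sqrt{\cos2\vartheta},$$
oriented by $E=-ie^{3i\vartheta}$. We show that $T$ is 6-explicit on an admissible set, so that the bound in Theorem 1 cannot be raised.

The center $c=3qe^{i\vartheta}$ moves on the lemniscate $(x^2+y^2)^2=9(x^2-y^2)$. With $\theta=3\vartheta-\pi/2$, differentiation gives $dc=-(E/q)\,d\theta$. Hence $r=1-1/q$ is nonconstant, and Eq. (2) reads $\cos\alpha=q$. Consider the real sheet on which $\sin\alpha=\sqrt2\sin\vartheta$. In terms of $\tau=e^{i\vartheta}$, it is the curve
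$$\eta-\eta^{-1}=\sqrt2\,(\tau-\tau^{-1}),$$
and on it
$$\zeta=-\frac{i\tau^3}{\eta},\qquad f+1=\frac34\Big(\eta+\frac1\eta\Big)\Big(\frac{\eta}{\tau^2}+\frac{\tau^2}{\eta}\Big).$$

There are two points with $\tau=0$, a simple zero and a simple pole of $\eta$. At these points $\zeta$ has zeros of orders 2 and 4, and $f$ has poles of the same orders. The two points with $\tau=\infty$ are their conjugates. The functions $\zeta$, $1/\zeta$ and $f$ have no other poles, so the pullback of $D$ has degree 12. The involution $(\tau,\eta)\mapsto(-\tau,-\eta)$ preserves $\zeta$ and $f$. Therefore $N\le6$, and $N=6$ by Lemma 6.

We next check that this sheet carries shortest paths. At $\vartheta=\pi/6$ we have $\theta=0$, $\alpha=\pi/4$ and $\varphi=-\pi/4$. Take $\theta_0=-3\pi/4$, and consider the LSL path with this final arc, a first arc of angle $\pi/2$, and a segment of large length $\ell$. By Eq. (10), it is strictly shorter than the other Dubins paths to the same point, with either tangent heading. This remains true for nearby initial positions and final points.

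As the final point varies, the length $J=|c-a|+\theta-\theta_0$ of the LSL path satisfies
$$\frac{dJ}{d\theta}=1-\frac{\cos(\theta-\varphi)}{q}.$$
This derivative vanishes at $\theta=0$, where
$$\frac{d^2J}{d\theta^2}=1-\frac1{\sqrt3}+O(1/\ell)>0.$$
Choose the arc $\Gamma$, and then a disc $U$ of initial positions, small enough that $J$ is strictly convex along $\Gamma$ and keeps its critical point. That point gives the shortest path. It depends analytically on $z_0$ and belongs to the sheet above. After shrinking $U$, Eqs. (9), (4) and (5) and Lemma 3 show that $T$ is 6-explicit.

### 5.3 Case C: a transcendental oval

When the direction of arrival is prescribed, the following example shows that Theorem 1 fails without the hypothesis that $\Gamma$ is algebraic. Put $g(\varphi)=\pi/4-1+\delta\cos2\varphi$, and consider
$$\alpha'=-1-(g+g''-\alpha)\cot\alpha.$$
For $\delta=0$, the constant $\pi/4$ is an equilibrium with linearization $-1$. For small $\delta\ne0$, it therefore continues to an analytic $2\pi$-periodic solution. This solution is nonconstant, because $g+g''$ is nonconstant.

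Set $f=g'$ and $s=g-\alpha$, so that Eqs. (7) and (8) hold. Define $c$ by Eq. (3), and put $E=e^{i(\varphi+\alpha)}$ and $z=c-iE$. Then $dz=rE\,d\theta$ with $r=1-1/\cos\alpha$. Thus $z$ traces a noncircular analytic oval close to the clockwise circle of radius $\sqrt2-1$. We prescribe the clockwise direction.

Take a small disc of distant initial positions from which the oval is seen at a right angle to the left of the initial heading. By Eq. (10), the first arc of a shortest path turns left. The final arc cannot turn right, since the mirror image of Eq. (2) would require a cosine equal to $1/(1+r)>1$. Of the two final angles allowed by Eq. (2), the one near $7\pi/4$ is excluded by Eq. (10). Eqs. (4) and (5) now give
$$\operatorname{Im}(ae^{-i\varphi})=1-2\delta\sin2\varphi,\qquad T=\varphi-\theta_0+g(\varphi)-\operatorname{Re}(ae^{-i\varphi}).$$
The first equation is a quartic in $\zeta$, with exactly one root near the direction of the target, and that root is simple. Hence $T$ is 4-explicit. By Corollary 1, the final point is still not expressible by radicals.

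## 6 Conclusions

Among algebraic targets, the analytical solution of the tangential Dubins problem stops at lines and circles. On any open set of initial positions where the shortest paths contain a straight segment, every other such target requires an equation of degree at least six. This bound is attained, and an ellipse requires degree 40. The results concern exact formulas and do not limit numerical approximation. Initial positions from which a shortest path consists only of circular arcs were not considered.

## Appendix: Proof of Lemma 5

Suppose that $\sigma$ exists, and denote composition with $\sigma$ by a tilde. The maps $\sigma$ and $\iota\sigma\iota$ act in the same way on $\zeta$ and $f$, so they coincide. Hence $\sigma$ preserves the fixed set of $\iota$. We work on a small arc of this set, on which $s,f,\alpha,\tilde s,\tilde f,\tilde\alpha$ are real analytic functions of the real variable $\varphi$, and then continue analytically. Since $\sigma$ preserves $d\varphi$, both triples satisfy
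$$s'+\alpha'=f,\qquad s+f'=-(1+\alpha')\tan\alpha.\tag{11}$$

**The symmetric part.** By Eq. (7), $d(s+\tilde s)=2b\,d\varphi-d\alpha-d\tilde\alpha$ has at most simple poles. So $s+\tilde s$ is a real constant $2s_0$, and we can write
$$\alpha=A+\chi,\qquad\tilde\alpha=A-\chi,\qquad A'=b.$$
By Lemma 4(2), $\chi'$ is not constant. Put
$$W=\cos2\chi,\qquad\Sigma=\sin2\chi,\qquad Z=\cos\alpha\cos\tilde\alpha=\tfrac12(W+\cos2A).$$
Then $\tan\alpha+\tan\tilde\alpha=\sin2A/Z$ and $\tan\alpha-\tan\tilde\alpha=\Sigma/Z$. Adding the second equations in (11) for the two triples gives
$$\tfrac12W'=-\chi'\Sigma=s_0(W+\cos2A)+(1+b)\sin2A.\tag{12}$$

In case (a), the functions $\mu\tilde\mu=e^{4iA}$ and $W^2=(2+\mu/\tilde\mu+\tilde\mu/\mu)/4$ are invariant under $\sigma$, so they are rational in $\zeta$. Thus $4b$ is an integer in both cases.

Eq. (12) is a linear equation for $W$, which is a nonconstant algebraic function of $\zeta$. The function $\varphi$ is not algebraic in $\zeta$, and neither is $e^{2s_0\varphi}$ for real $s_0\ne0$. It follows that $b\ne0$ and
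$$W=\operatorname{Re}(Me^{2iA})+W_0,\qquad M=-\frac{\bar\Lambda}{s_0-ib}\ne0,\qquad\Lambda=s_0+i(1+b),\tag{13}$$
where $W_0$ is a real constant with $s_0W_0=0$. If $4b$ is odd, we are in case (a). Then $W^2$ has period $2\pi$, while $e^{2iA}$ changes sign over this period. Hence
$$W_0=0\quad\text{if $4b$ is odd.}\tag{14}$$

**The antisymmetric part.** The function
$$I=\tfrac12\zeta\big[(s-\tilde s)+i(f-\tilde f)\big]$$
is algebraic in $\zeta$. Eq. (11) gives $I'=\zeta(-\chi'+iw)$, where
$$2Zw=-(1+b)\Sigma-\chi'\sin2A.$$
Multiplying by $\Sigma$ and using Eq. (12), we get
$$2Zw\Sigma=(1+b)(W^2-\cos^22A)+2s_0Z\sin2A.$$
Thus $w\Sigma=(1+b)(W-\cos2A)+s_0\sin2A$. Together with Eq. (12), this yields
$$I'=\zeta\,\frac{\Lambda W+\bar\Lambda e^{2iA}}{\Sigma},\qquad\Sigma^2=1-W^2.\tag{15}$$
Here $I'\not\equiv0$, since $\chi'\not\equiv0$. We show that the right-hand side has no algebraic primitive.

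**All complex zeros of $1-W^2$ are simple.** Suppose there is a multiple zero. If $W_0=0$, then $|M|=1$ and $\chi'$ is constant, which is excluded. So $W_0\ne0$. Then $s_0=0$, $b\ne-1$, and
$$W=W_0-(1+1/b)\cos2A.$$
At the multiple zero, $\sin2A=0$ and $W''\ne0$, so $\Sigma$ has a simple zero. The derivative of an algebraic function has no simple pole, so the numerator $i(1+b)(W-e^{2iA})$ in Eq. (15) vanishes there. Thus $W=e^{2iA}=\delta$ at that point, with $\delta=\pm1$. It follows that
$$W_0=\delta(2+1/b),\qquad\delta W=1+(1+1/b)(1-\delta\cos2A).$$
Since $|W|\le1$ on the real arc, we get $1+1/b<0$, that is, $-1<b<0$. By (14), $4b$ is even, so $b=-1/2$. But then $W_0=0$, a contradiction.

**Reduction to $b=\pm1/4$.** Put $\xi=e^{i\varphi/2}$ and $n=4|b|\ge1$. The function $W$ is a Laurent polynomial in $\xi$ with poles of order $n$ at $0$ and $\infty$. Since $1-W^2$ has simple zeros, $\Sigma\notin\mathbb C(\xi)$. By Eq. (15), $I'\in\Sigma\,\mathbb C(\xi)$. Average $I$ over its conjugates over $\mathbb C(\xi,\Sigma)$, and keep the part that is odd in $\Sigma$. This gives a primitive of $I'$ of the form $\Sigma h(\xi)$, with $h\ne0$ rational.

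The differential $I'd\varphi$ is regular at the points of the curve $\Sigma^2=1-W^2$ with $\xi\ne0,\infty$. So $\Sigma h$ is regular there. A pole of $h$ cannot be canceled by a zero of $\Sigma$, since at such a zero $\Sigma$ is a local coordinate and $h$ has even order. Hence $h$ is a Laurent polynomial.

By Eq. (15), $I'=O(\xi^2)$ at both $0$ and $\infty$. Thus $\Sigma h=O(1)$ at $0$ and $\Sigma h=O(\xi^2)$ at $\infty$. Every exponent $j$ occurring in $h$ therefore satisfies $n\le j\le2-n$. We conclude that $n=1$ and that $I'$ is a nonzero constant multiple of $(\xi\Sigma)'$.

**The remaining case.** Now $b=\pm1/4$ and $W_0=0$. Shift the origin of $\varphi$ so that $Me^{2iA}=\lambda\xi^{4b}$ with $\lambda=|M|$. Then $W=\lambda(\xi+\xi^{-1})/2$, and Eqs. (13) and (15) give
$$\frac{\Sigma I'}{\zeta}=\frac\lambda2\Big[\big(-s_0+i(1+3b)\big)\xi^{4b}+\big(s_0+i(1+b)\big)\xi^{-4b}\Big].$$
On the other hand,
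$$\frac{\Sigma(\xi\Sigma)'}{\zeta}=\frac1\xi\Big[\frac i2(1-W^2)-WW'\Big]=-\frac i4\Big[\lambda^2\xi+(\lambda^2-2)\xi^{-1}\Big].$$
These two expressions are proportional. The coefficients $-s_0+i(1+3b)$ and $s_0+i(1+b)$ are therefore real multiples of one complex number. Their sum $i(2+4b)$ is nonzero and purely imaginary, so $s_0=0$ and $\lambda=|1+1/b|$.

Finally, compare the coefficients of $\xi$ and $\xi^{-1}$. For $b=1/4$ we have $\lambda=5$, and proportionality requires $7:5=25:23$. For $b=-1/4$ we have $\lambda=3$, and it requires $1:3=9:7$ or its reciprocal, depending on the order of comparison: the coefficients of $(\xi,\xi^{-1})$ are in the ratio $3:1$ in the first expression and $9:7$ in the second. Neither value of $b$ gives proportional expressions, so $\sigma$ does not exist. $\square$
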